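# The Optimal Rate of Asymptotic Regularity of $\alpha$-Firmly Nonexpansive Operators in $L_p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the increments $\|T^{n+1}x-T^nx\|$ tend to zero when $T$ is an $\alpha$-firmly nonexpansive operator with a fixed point on a real $L_p$ space, $2<p<\infty$. Uniform convexity gives the order $n^{-1/p}$, which is optimal for complex scalars. For real scalars we prove the bound $O(n^{-\gamma_p})$ with $\gamma_p=\max\{1/p,(p-1)/(2p-1)\}$, and we show that this exponent is optimal in every infinite-dimensional $L_p$ space. Thus uniform convexity predicts the correct exponent exactly when $p\le(3+\sqrt5)/2$. Beyond this value the exponent increases with $p$ and tends to $1/2$. The upper bound holds for nonlinear operators, while the examples are linear. As a consequence, we obtain $\alpha$-firmly nonexpansive operators which are not averaged with respect to any equivalent norm.

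## 1 Introduction

Bërdëllima and Steidl [4] introduced $\alpha$-firmly nonexpansive operators on $r$-uniformly convex Banach spaces; see [3] for metric spaces. The class contains the averaged operators and the firmly nonexpansive operators of Bruck, and it is closed under compositions and convex combinations. Its members are asymptotically regular as soon as they have a fixed point. The proof of this fact in [4, Lemma 5.1] gives $\|T^{n+1}x-T^nx\|=O(n^{-1/r})$. Related estimates, expressed through moduli of convexity or of strong nonexpansiveness, are due to Ariza-Ruiz, Leuştean and López-Acedo [1] and to Kohlenbach [9].

In $L_p$ with $p>2$ we have $r=p$, so this bound deteriorates as $p$ grows. Averaged operators behave much better. By results of Baillon and Bruck [2] and of Cominetti, Soto and Vaisman [7], their increments are $O(n^{-1/2})$ in every normed space, and Bravo and Cominetti [5] showed that the constant in [7] is sharp. We therefore ask how much speed is really lost in $L_p$ by passing from averaged to $\alpha$-firmly nonexpansive operators.

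For real scalars, the optimal exponent turns out to be

$$
\gamma_p=\begin{cases}\dfrac1p,&2<p\le p_*,\\[2mm] \dfrac{p-1}{2p-1},&p_*\le p<\infty,\end{cases}\qquad\qquad p_*:=\frac{3+\sqrt5}{2}.
$$

For instance, the rate in $L_4$ is $n^{-3/7}$ instead of $n^{-1/4}$, and $0.38<\gamma_p<1/2$ for all $p>2$. We know of no earlier improvement of the exponent $1/p$ for this class, even for linear operators. No argument based on uniform convexity alone can give one, since $1/p$ is optimal on a closed subspace of real $L_p(0,1)$.

The reason for the improvement is that a contraction of real $L_p$ cannot rotate a plane almost isometrically through a small angle without also rotating some other plane almost isometrically through a large angle. The closest earlier work we know concerns the qualitative form of this phenomenon. It consists of the theorems of Krasnosel'skiĭ, Lyubich and Glück on the peripheral spectrum of linear contractions on real non-Hilbert spaces; see [8] and the references there. Our quantitative version borrows two classical devices. One is transference in the manner of Coifman and Weiss [6]. The other is the multiplication of the argument of a complex vector by an integer, familiar from Perron–Frobenius theory [11]. To reach nonlinear operators, we span a surface of almost minimal $p$-energy between the orbit and a fixed point, and apply the linear estimate to its tangent planes.

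Section 2 fixes the notation and recalls the elementary rate. Section 3 bounds the angles through which a linear $\alpha$-firmly nonexpansive operator can turn the coordinates of a complex vector. The upper bound for the iterates is proved in Section 4. Section 5 contains the matching examples and their consequences. One auxiliary lemma is proved in the appendix.

## 2 $\alpha$-Firmly Nonexpansive Operators in $L_p$

Throughout, $2<p<\infty$, and $X$ is the real $L_p$ space over an arbitrary measure space. We set

$$
q:=\frac{p}{p-1}\in(1,2),\qquad \beta:=1+q\in(2,3),\qquad \varphi_r(t):=|t|^{r-1}\operatorname{sgn}t .
$$

Then $\gamma_p=1/\min\{p,\beta\}$, and $p=\beta$ if and only if $p=p_*$.

The space $X$ is $p$-uniformly convex with some constant $c_p>0$. Following [4], an operator $T:X\to X$ is *$\alpha$-firmly nonexpansive*, where $\alpha\in(0,1)$, if

$$
\|Tx-Ty\|^p+\kappa\,\|(I-T)x-(I-T)y\|^p\le\|x-y\|^p\qquad(x,y\in X) \tag{1}
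$$

with $\kappa=\frac{c_p}{2}\frac{1-\alpha}{\alpha}$. Every $\kappa>0$ arises from some $\alpha$, so we work with $\kappa$. Unless stated otherwise, $A\lesssim B$ means $A\le CB$, and the letters $c,C$ denote positive constants depending only on $p$ and $\kappa$.

We use Clarkson's inequality, valid for real and complex scalars,

$$
\Big\|\frac{x+y}2\Big\|^p+\Big\|\frac{x-y}2\Big\|^p\le\frac{\|x\|^p+\|y\|^p}2, \tag{2}
$$

and the pointwise estimate

$$
|z|^p+|w|^p-2\Big|\frac{z+w}2\Big|^p\gtrsim(|z|+|w|)^{p-2}|z-w|^2\ge|z-w|^p\qquad(z,w\in\mathbb C). \tag{3}
$$

To see (3), put $a=|z+w|^2/4$ and $b=|z-w|^2/4$. The left side is at least $2(a+b)^{p/2}-2a^{p/2}\ge2b(a+b)^{p/2-1}$.

The following bound is contained in the proof of [4, Lemma 5.1].

**Proposition 2.1.** *If $T$ satisfies (1) and $x^*\in\operatorname{Fix}T$, then for all $x\in X$ and $n\ge1$,*

$$
\|T^{n+1}x-T^nx\|\le(\kappa n)^{-1/p}\|x-x^*\|.
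$$

*Proof.* Applying (1) to the pairs $T^kx,x^*$ and summing gives $\kappa\sum_k\|T^{k+1}x-T^kx\|^p\le\|x-x^*\|^p$. The summands are nonincreasing. ∎

We will also need compressions. For finitely many disjoint sets of positive finite measure, let $P$ replace a function by its mean on each of these sets, and by zero elsewhere. We call $P$ an *averaging projection*. It is contractive, and its range is isometric to some $\ell_p^d$. Ordered by inclusion of their ranges, these projections converge strongly to $I$.

If $T$ satisfies (1), then so does $PT$ on the range of $P$, with the same $\kappa$, because $I-PT=P(I-T)$ there. By induction on $n$,

$$
(PT)^nPx\to T^nx\qquad\text{as }P\to I\text{ strongly}. \tag{4}
$$

## 3 Linear Operators and Rotation Angles

We begin with convolution operators on $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Lemma 3.1.** *Let $M$ be convolution with a finite real measure, and assume that $M$ is a contraction on $L_p(\mathbb T)$. Write $Me^{ikt}=\mu(k)e^{ikt}$ and $m(k):=1-\operatorname{Re}\mu(k)\in[0,2]$. Then for every integer $n\ge1$ there is an integer $k$ with $2n<k<4n$ and*

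$$
m(k)\lesssim n^{\beta}\,m(1).
$$

*Proof.* For odd $k\ge1$, let $s_k:=\int_{-\pi}^{\pi}\varphi_q(\sin t)\sin kt\,dt$. Integrating the derivative of $\sin^qt\,\sin((k+1)t)$ over $[0,\pi]$ gives

$$
(k+1+q)\,s_{k+2}=(k+1-q)\,s_k .
$$

Since $s_1>0$ and $q<2$, it follows that $s_k\gtrsim k^{-q}$.

Let $\Lambda$ be the set of the $n$ odd integers between $2n$ and $4n$. For $\eta\in(0,1]$ put

$$
g(t):=n^{-2}\sum_{k\in\Lambda}\sin kt,\qquad a(t):=\sin t-\eta g(t),\qquad b_k:=\int_{-\pi}^{\pi}\varphi_q(a(t))\sin kt\,dt .
$$

We have $|g(t)|\le n^{-2}\min\{n,1/|\sin t|\}$. Since $1<q<2$, we also have $|\varphi_q(x+y)-\varphi_q(x)|\lesssim|y||x|^{q-2}$ for real $x\neq0$ and $y$. Hence

$$
|b_k-s_k|\lesssim\eta\int_{-\pi}^\pi|g(t)|\,|\sin t|^{q-2}\,dt\lesssim\eta\,n^{-q}.
$$

Fix $\eta$, depending only on $p$, so small that $b_k\gtrsim n^{-q}$ for all $k\in\Lambda$.

The adjoint $M^*$ is a contraction on $L_q(\mathbb T)$, so $\int(a-M^*a)\varphi_q(a)\ge0$ by Hölder's inequality. As $\varphi_q(a)$ is an odd function, this reads

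$$
\eta\,n^{-2}\sum_{k\in\Lambda}m(k)\,b_k\le m(1)\,b_1 .
$$

Since $|b_1|\lesssim1$, the mean of $m$ over $\Lambda$ is $\lesssim n^{1+q}m(1)$. ∎

For nonzero $z,w\in\mathbb C$, let $\angle(z,w)\in[0,\pi]$ be the angle between them, and set $\angle(z,w)=0$ if $zw=0$. We equip $\mathbb C^d$ with the $\ell_p$ norm.

**Proposition 3.2.** *Let $L$ be a real $d\times d$ matrix satisfying (1) on $\ell_p^d$. Let $F\in\mathbb C^d$ and $G:=LF$. Then*

$$
\kappa\|F-G\|^p\le\|F\|^p-\|G\|^p \tag{5}
$$

*and*

$$
\sum_{j=1}^d|F_jG_j|^{p/2}\angle(F_j,G_j)\lesssim\|F\|^{p(1-1/\beta)}\big(\|F\|^p-\|G\|^p\big)^{1/\beta}. \tag{6}
$$

*Proof.* Inequality (5) follows by applying (1) to the pair $\operatorname{Re}(e^{it}F),0$ and integrating over $t\in\mathbb T$.

For (6), we may assume that $\|F\|=1$ and $G\ne0$. Put $\varepsilon:=1-\|G\|^p$. Write $F_j=|F_j|e^{i\sigma_j}$, $G_j=|G_j|e^{i\tau_j}$ and $g_j:=|G_j|/\|G\|$. Define the unit vectors

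$$
F^{(k)}:=\big(|F_j|e^{ik\sigma_j}\big)_j,\qquad G^{(k)}:=\big(g_je^{ik\tau_j}\big)_j,
$$

and the convolution operator

$$
Ma(t):=\sum_{j,l}g_j^{p-1}L_{jl}\,|F_l|\,a(t+\sigma_l-\tau_j).
$$

For real $a\in L_p(\mathbb T)$ and $b\in L_q(\mathbb T)$, Hölder's inequality gives

$$
\int_{\mathbb T}(Ma)\,b=\int_{\mathbb T}\Big\langle L\big(|F_l|a(t+\sigma_l)\big)_l,\ \big(g_j^{p-1}b(t+\tau_j)\big)_j\Big\rangle\,dt\le\|a\|_p\|b\|_q .
$$

Thus Lemma 3.1 applies to $M$. Its symbol is

$$
\mu(k)=\sum_j(LF^{(k)})_j\,g_j^{p-1}e^{-ik\tau_j},
$$

which is the value at $LF^{(k)}$ of the norming functional of $G^{(k)}$. In particular, $m(1)=1-\|G\|\le\varepsilon$, and

$$
\|LF^{(k)}\|\ge1-m(k),\qquad \tfrac12\|LF^{(k)}+G^{(k)}\|\ge1-\tfrac12m(k).
$$

By (5) and (2), respectively, both $\|F^{(k)}-LF^{(k)}\|^p$ and $\|LF^{(k)}-G^{(k)}\|^p$ are $\lesssim m(k)$. With $\nu_j:=|F_jG_j|^{p/2}$ and $\delta_j:=\angle(F_j,G_j)$, we conclude that

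$$
\sum_j\nu_j\,|\sin(k\delta_j/2)|^p\le\|F^{(k)}-G^{(k)}\|^p\lesssim m(k).
$$

Regard $\nu$ as a measure on $\{1,\dots,d\}$. Its total mass is at most $1$. The choice $k=1$ gives $\nu\{\delta>1\}\lesssim\varepsilon$. The integer $k$ from Lemma 3.1 gives

$$
\nu\Big\{\frac1{2n}<\delta\le\frac1n\Big\}\lesssim n^\beta\varepsilon,
$$

because $1<k\delta<4$ on this set. Summing over dyadic $n$, we obtain $\nu\{\delta>t\}\lesssim\min\{1,\varepsilon t^{-\beta}\}$ for all $t>0$. Integration in $t$ yields $\sum_j\nu_j\delta_j\lesssim\varepsilon^{1/\beta}$. ∎

## 4 Fixed Point Iterations

The main step is to show that an increment of size $h$ is halved within $O(h^{-\beta})$ iterations.

**Proposition 4.1.** *There is a constant $A=A(p,\kappa)\ge1$ with the following property. Let $T:\ell_p^d\to\ell_p^d$ be continuously differentiable, satisfy (1) and fix $0$. Let $x_n:=T^nx_0$, where $\|x_0\|\le1$ and $\|x_1-x_0\|\le h$ for some $h\in(0,\frac12]$. Then*

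$$
\|x_N-x_{N-1}\|\le h/2\qquad\text{for all }N\ge Ah^{-\beta}.
$$

*Proof.* Let $N\ge h^{-\beta}$. Then $N\ge4$ and $\lambda:=Nh\ge1$. We join the iterates by the curve

$$
y((n+\sigma)h):=T^n\big((1-\sigma)x_0+\sigma x_1\big),\qquad n=0,1,\dots,\quad\sigma\in[0,1].
$$

It satisfies $\|y\|\le1$, $\|y'\|\le1$ almost everywhere, and $y(t+h)=Ty(t)$. Note also that every derivative $T'(x)$ satisfies (1).

**1. A surface of almost minimal energy.** For $0\le k<N$, let $R_k:=[0,1]\times[kh,\lambda]$. Call a Lipschitz map $Z:R_k\to\ell_p^d$ *admissible* if $Z(0,t)=0$ and $Z(1,t)=y(t)$. Its *energy* is $\int_{R_k}\|\nabla Z\|^p$, where

$$
\nabla Z:=\partial_sZ+i\,\partial_tZ\in\mathbb C^d .
$$

Let $E_k$ be the infimum of the energies of admissible maps. The sequence $(E_k)$ is nonincreasing, and the map $sy(t)$ shows that $E_0\le2^p\lambda$. Hence there is an index $k$ with $1\le k\le\lceil N/2\rceil$ and $E_{k-1}-E_k\le2^{p+1}h$.

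Fix this $k$, and put $R:=R_k$ and $E:=E_k$. The interval $[kh,\lambda]$ has length at least $\lambda/3$. Choose an admissible $Z$ on $R_{k-1}$ with

$$
\int_{R_{k-1}}\|\nabla Z\|^p\le E+Ch\lesssim\lambda. \tag{7}
$$

Suppose that $V,W$ are admissible on $R$ and have energies at most $E+\rho$. Their midpoint is admissible and so has energy at least $E$. By (3),

$$
\int_R\|\nabla V-\nabla W\|^p\le\int_R\sum_j\big(|\nabla V_j|+|\nabla W_j|\big)^{p-2}|\nabla V_j-\nabla W_j|^2\lesssim\rho. \tag{8}
$$

On $R$ define

$$
F(s,t):=\nabla Z(s,t-h),\qquad G(s,t):=T'\big(Z(s,t-h)\big)F(s,t),\qquad H(s,t):=\nabla Z(s,t).
$$

The map $T(Z(s,t-h))$ is admissible on $R$ and has gradient $G$. Therefore

$$
E\le\int_R\|G\|^p\le\int_R\|F\|^p\le E+Ch .
$$

We apply (8) to this map and to $Z|_R$. Together with (5), this gives

$$
\int_R\big(\|F-G\|^p+\|F-H\|^p\big)\lesssim h,\qquad \int_R\sum_j|G_j|^{p-2}|G_j-H_j|^2\lesssim h. \tag{9}
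$$

Moreover, (6) and Hölder's inequality give

$$
\int_R\sum_j|F_jG_j|^{p/2}\angle(F_j,G_j)\lesssim\lambda^{1-1/\beta}h^{1/\beta}=\lambda N^{-1/\beta}. \tag{10}
$$

**2. Difference quotients.** On $R$ put

$$
D(s,t):=\frac{Z(s,t)-Z(s,t-h)}h,\qquad e:=D-\operatorname{Im}F .
$$

We claim that

$$
\int_R\|D\|^p\lesssim\lambda,\qquad\int_R\|e\|^p\lesssim h\lambda. \tag{11}
$$

The first bound follows from (7), since $D(s,t)$ is the mean of $\partial_tZ(s,t-\tau)$ over $\tau\in[0,h]$.

For the second bound, let $\tau\in[0,h]$. Set $W_\tau(s,t):=Z(s/(1-h),t-\tau)$ for $s\le1-h$. For $1-h\le s\le1$, let $W_\tau$ interpolate affinely in $s$ between $y(t-\tau)$ and $y(t)$. Then $W_\tau$ is admissible on $R$, and both its partial derivatives have norm at most $1$ for $s>1-h$. By (7), its energy is at most

$$
(1-h)^{1-p}(E+Ch)+2^ph\lambda\le E+C'h\lambda .
$$

Applying (8) to $W_\tau$ and $W_h$, we get

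$$
\int_R\|\partial_tZ(s,t-\tau)-\partial_tZ(s,t-h)\|^p\lesssim h\lambda .
$$

Averaging over $\tau$ proves (11).

**3. A Jacobian estimate.** Write $z\wedge w:=\operatorname{Im}(\bar zw)$. In each coordinate, with the index $j$ suppressed,

$$
|D|^{p-2}|F\wedge H|\lesssim\big(|e|^{p-1}+|F-G|^{p-1}\big)|F-H|+|FG|^{p/2}\angle(F,G)+|G|^{p-1}|G-H|. \tag{12}
$$

Indeed, if $|D|>2|F|$, then $|D|\le2|e|$ and $|F|\le|e|$. If $|D|\le2|F|$ and $|F|>2|G|$, then $|F|\le2|F-G|$. In these two cases we use $|F\wedge H|\le|F||F-H|$. In the remaining case, $|D|\le2|F|\le4|G|$, and we use

$$
|F\wedge H|\le|FG|\angle(F,G)+|F||G-H|.
$$

Now sum (12) over $j$ and integrate. We estimate the first term by Hölder's inequality and the last by the Cauchy–Schwarz inequality. By (7) and (9)–(11),

$$
\int_R\sum_j|D_j|^{p-2}|F_j\wedge H_j|\lesssim h\lambda^{1-1/p}+h+\lambda N^{-1/\beta}+\lambda N^{-1/2}\lesssim h\lambda^{1-1/p}+\lambda N^{-1/\beta}. \tag{13}
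$$

Let $\chi$ be the tent function on $[kh,\lambda]$ that vanishes at the endpoints and equals $1$ at the midpoint. Then $|\chi'|\le6/\lambda$ and $\int\chi\ge\lambda/6$. For a fixed $j$, consider the Lipschitz functions $u(s,t):=Z_j(s,t-h)$ and $\psi:=\varphi_p(D_j)$. Both vanish at $s=0$, so Stokes' formula for $\chi\psi\,du$ gives

$$
\int_{kh}^\lambda\chi(t)\,\psi(1,t)\,\partial_tu(1,t)\,dt=-\int_R\chi'\,\psi\,\partial_su-\int_R\chi\,(\partial_su\,\partial_t\psi-\partial_tu\,\partial_s\psi).
$$

Since $\nabla D=(H-F)/h$, the last bracket equals $(p-1)h^{-1}|D_j|^{p-2}F_j\wedge H_j$.

Put $g(t):=D(1,t)=(y(t)-y(t-h))/h$, and let $\varphi_p$ act coordinatewise. We sum over $j$. The terms containing $\chi'$ contribute $O(1)$ by (7), (11) and Hölder's inequality. Thus (13) yields

$$
B:=\int_{kh}^\lambda\chi(t)\,\big\langle y'(t-h),\varphi_p(g(t))\big\rangle\,dt\lesssim\lambda\big(\lambda^{-1/p}+h^{-1}N^{-1/\beta}\big). \tag{14}
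$$

**4. The boundary term.** For $n\ge1$ let

$$
\omega_n:=\frac1h\int_{nh}^{(n+1)h}\|y'(t)-y'(t-h)\|\,dt .
$$

Since $y'(t)=T'(y(t-h))y'(t-h)$, we have

$$
\kappa\|y'(t)-y'(t-h)\|^p\le\|y'(t-h)\|^p-\|y'(t)\|^p .
$$

Jensen's inequality and telescoping give $\sum_n\omega_n^p\le1/\kappa$. Hence $\sum_{n<N}\omega_n\lesssim N^{1-1/p}$.

Let $k\le n<N$. On $[nh,(n+1)h]$ we have $\|g(t)-g(nh)\|\le\omega_n$ and $|\chi(t)-\chi(nh)|\le6/N$. The integral of $y'(t-h)$ over this interval is $hg(nh)$. Moreover, $\|g\|\le1$, and $\varphi_p$ is Lipschitz from the unit ball of $\ell_p^d$ to $\ell_q^d$, with a constant depending only on $p$. Consequently,

$$
B\ge h\sum_{n=k}^{N-1}\Big(\chi(nh)\|g(nh)\|^p-C\omega_n-\frac CN\Big).
$$

Put $\theta:=\|x_N-x_{N-1}\|/h\le1$. The increments are nonincreasing, so $\|g(nh)\|\ge\theta$ for $1\le n\le N$. It follows that

$$
B\ge\lambda\theta^p/6-C\lambda N^{-1/p}.
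$$

We compare this with (14) and use $N\ge\lambda\ge Nh^\beta$ to obtain

$$
\theta^p\lesssim(Nh^\beta)^{-1/p}+(Nh^\beta)^{-1/\beta}.
$$

Thus $\theta\le1/2$ once $Nh^\beta$ exceeds a constant depending only on $p$ and $\kappa$. ∎

We can now prove the main result.

**Theorem 4.2.** *Let $X$ be a real $L_p$ space, $2<p<\infty$. Let $T:X\to X$ be $\alpha$-firmly nonexpansive, with $\kappa$ as in (1), and assume that $\operatorname{Fix}T\ne\emptyset$. Then for all $x\in X$ and $n\ge1$,*

$$
\|T^{n+1}x-T^nx\|\le C(p,\kappa)\,n^{-\gamma_p}\operatorname{dist}(x,\operatorname{Fix}T),\qquad \gamma_p=\max\Big\{\frac1p,\frac{p-1}{2p-1}\Big\}.
$$

*Proof.* By Proposition 2.1, it suffices to prove the bound with exponent $1/\beta$. Inequality (1) is invariant under conjugation by translations and dilations. So we may assume that $T0=0$ and $\|x\|\le1$, and we have to show that $\|T^{n+1}x-T^nx\|\lesssim n^{-1/\beta}$.

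By (4), we may assume that $X=\ell_p^d$. For standard mollifiers $\rho_\varepsilon$, the maps

$$
T_\varepsilon v:=\int\big(T(v-z)-T(-z)\big)\rho_\varepsilon(z)\,dz
$$

are smooth, fix $0$ and converge uniformly to $T$. They satisfy (1) by Jensen's inequality. Hence we may also assume that $T$ is smooth.

All iterates $x_n=T^nx$ lie in the unit ball. Proposition 2.1 gives an index $n_1\lesssim1$ with $\|x_{n_1+1}-x_{n_1}\|\le1/2$. Put $n_{k+1}:=n_k+\lceil A2^{k\beta}\rceil$. By induction and Proposition 4.1, $\|x_{n_k+1}-x_{n_k}\|\le2^{-k}$ for all $k$. Since $n_k\lesssim2^{k\beta}$, and the increments are nonincreasing and at most $2$, the assertion follows. ∎

By [4, Section 3], the theorem applies to compositions and convex combinations of $\alpha$-firmly nonexpansive operators whenever the resulting operator has a fixed point. This includes the networks on $\ell_p$ considered in [4, Section 6.1].

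## 5 Extremal Examples

### 5.1 Damped Shifts

Our examples are shifts on $L_p(\mathbb R)$ combined with a damping. The damping must be strong enough to ensure (1), but should affect low frequencies as little as possible. A Gaussian damps the frequency $\xi$ by an amount of order $\xi^2$, which is too much. Differential operators of order greater than two are not available, since by a theorem of Langer and Maz'ya [10] they do not generate contraction semigroups on $L_p$ for $p\neq2$. We use instead the nonlocal symbol

$$
a(\xi):=\int_1^\infty\big(h^2\xi^2-2(1-\cos h\xi)\big)\frac{dh}{h^{1+\beta}} .
$$

Since $2<\beta<4$, the substitution $t=h|\xi|$ shows that $0\le a(\xi)\lesssim|\xi|^\beta$. Let $S_\tau f:=f(\cdot-\tau)$. The following lemma is proved in the appendix.

**Lemma 5.1.** *The Fourier multiplier $K$ with symbol $e^{-a(\xi)}$ is a contraction on $L_p(\mathbb R)$, and $\|(I-S_\tau)K\|\le C(p)\,\tau$ for all $\tau>0$.*

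**Theorem 5.2.** *Let $X$ be an infinite-dimensional real $L_p$ space, $2<p<\infty$. If $p\ne p_*$, put $\gamma:=\gamma_p$. If $p=p_*$, let $\gamma>\gamma_p$ be arbitrary. Then there are $\alpha\in(0,1)$, $c>0$ and a linear $\alpha$-firmly nonexpansive operator $T$ on $X$ such that*

$$
\|T^{n+1}-T^n\|\ge c\,n^{-\gamma}\qquad(n\ge1).
$$

*In particular, for every $p>2$ and every $\gamma'>\gamma_p$, some linear $\alpha$-firmly nonexpansive operator on $X$ has an orbit whose increments are not $O(n^{-\gamma'})$.*

*Proof.* If $p\ne p_*$, choose $0<\eta<\min\{1,|p-\beta|\}$. If $p=p_*$, choose $0<\eta<\min\{1,p-1/\gamma\}$. In this proof, constants depend only on $p$, $\gamma$ and $\eta$.

**1. Construction.** Fix an integer $J\ge1$. For $0\le j<J$, let $K_j$ be the multiplier with symbol $e^{-a(2^j\xi)}$, and let $K_J:=0$. By Lemma 5.1 and dilation, these operators are commuting contractions on $L_p(\mathbb R)$, and $\|(I-S_1)K_j\|\lesssim2^{-j}$. Put

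$$
w_j:=\tfrac14\,2^{-jp+\eta\min\{j,J-j\}},\qquad M_J:=I-\sum_{j=0}^Jw_j(I-K_j),\qquad T_J:=S_1M_J .
$$

We have $w_j\le2^{-j}/4$. Hence $M_J$ is a convex combination of $I$ and the operators $(I+K_j)/2$, the latter with weights $2w_j$. For $f\in L_p(\mathbb R)$ and $b_j:=\|f-K_jf\|$, inequality (2) gives

$$
\|T_Jf\|^p\le\|f\|^p-2^{1-p}\sum_{j=0}^Jw_jb_j^p. \tag{15}
$$

From the identity

$$
I=(I+K_0)(I-K_0)+\sum_{j=0}^{J-1}(K_j+K_{j+1})(K_j-K_{j+1})
$$

we obtain $\|f-S_1f\|\lesssim\sum_j2^{-j}b_j$. The same bound holds for $\|f-M_Jf\|$. The numbers $2^{-j}w_j^{-1/p}=4^{1/p}2^{-\eta\min\{j,J-j\}/p}$ have $\ell_q$ norm bounded independently of $J$. Therefore Hölder's inequality gives

$$
\|f-T_Jf\|^p\lesssim\Big(\sum_{j=0}^J2^{-j}b_j\Big)^p\lesssim\sum_{j=0}^Jw_jb_j^p .
$$

Together with (15), this shows that all $T_J$ satisfy (1) with a common $\kappa>0$.

**2. The lower bound.** Let $m_J\in[\frac12,1]$ be the value of the symbol of $M_J$ at $\xi=2^{-J}$. Then

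$$
1-m_J\lesssim2^{-J\beta}\sum_{j=0}^J2^{j(\beta-p)+\eta\min\{j,J-j\}}\lesssim2^{-J/\gamma}.
$$

Indeed, the sum is $O(1)$ if $p>\beta$, it is $O(2^{J(\beta-p)})$ if $p<\beta$, and it is $O(2^{\eta J})$ if $p=\beta$.

Complexification preserves the norm of an operator on $L_p$, and the norm of a multiplier dominates the supremum of its symbol. Given $n$, choose the least $J\ge1$ with $2^{J/\gamma}\ge n$. Then $m_J\ge\max\{\frac12,1-C/n\}$, and hence

$$
\|T_J^{n+1}-T_J^n\|\ge m_J^n\,\big|1-e^{-i2^{-J}}m_J\big|\ge m_J^{n+1}\sin(2^{-J})\gtrsim n^{-\gamma}.
$$

**3. Transfer to $X$.** Let $(P_l)$ be a sequence of averaging projections on $L_p(\mathbb R)$ converging strongly to $I$. Let $U$ be the $\ell_p$ direct sum, over all $J$ and $l$, of the operators $P_lT_J$ acting on the range of $P_l$. Then $U$ acts on $\ell_p$ and satisfies (1). By (4), $\|U^{n+1}-U^n\|\gtrsim n^{-\gamma}$.

Since $X$ is infinite-dimensional, there are infinitely many disjoint sets of positive finite measure. Their indicator functions span an isometric copy of $\ell_p$, which is the range of a contractive projection $P$. From $\|Pf\|\le\|(f+Pf)/2\|$ and (2), we get

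$$
\|Pf\|^p+2^{1-p}\|f-Pf\|^p\le\|f\|^p .
$$

Hence $T:=UP$ satisfies

$$
\|f\|^p-\|Tf\|^p\gtrsim\|f-Pf\|^p+\|Pf-UPf\|^p\gtrsim\|f-Tf\|^p ,
$$

and it agrees with $U$ on the range of $P$. This proves the first assertion. The second follows from the uniform boundedness principle, where we take $\gamma<\gamma'$ if $p=p_*$. ∎

**Remark 5.3.** For $p\ne p_*$, Theorems 4.2 and 5.2 match up to constants. At $p=p_*$ they determine the exponent, but leave room for a factor such as a power of $\log n$. The examples are $\alpha$-firmly nonexpansive for all $\alpha$ sufficiently close to $1$. We do not claim optimality for each fixed small $\alpha$.

### 5.2 Averaged Operators

Every averaged operator is $\alpha$-firmly nonexpansive [4, Section 3]. The example on $\ell_p$ given there against the converse is a coordinate projection. It concerns one prescribed value of $\alpha$, and that projection is still $\frac12$-averaged. Theorem 5.2 separates the two classes even if both the averaging constant and the norm may be changed.

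**Corollary 5.4.** *On every infinite-dimensional real $L_p$ space, $2<p<\infty$, there is a linear $\alpha$-firmly nonexpansive operator which is not averaged with respect to any equivalent norm.*

*Proof.* We use the following result of [7]. If $R$ is a nonexpansive self-map of a convex set of diameter $\Delta$ in a normed space, and $x_{n+1}=(1-t)x_n+tRx_n$ with $t\in(0,1)$, then

$$
\|x_n-Rx_n\|\le\frac{\Delta}{\sqrt{\pi t(1-t)n}} .
$$

Applied to the unit ball, this shows that $\|T^{n+1}-T^n\|=O(n^{-1/2})$ for every linear $T$ that is averaged in some equivalent norm. Since $\gamma_p<1/2$, Theorem 5.2 provides an operator violating this bound. ∎

### 5.3 Complex Scalars and Subspaces

Theorem 4.2 needs both real scalars and an operator defined on the whole space. To see this, let $U$ be the diagonal operator with entries

$$
z_k:=(1-k^{-p})e^{i/k},\qquad k\ge2 .
$$

We have $|z_k|^p+2^{-p}|1-z_k|^p\le1$. Thus $U$ satisfies (1) with $\kappa=2^{-p}$ on complex $\ell_p$. By the triangle inequality in $\ell_{p/2}^2$, it also does so on complex $\ell_2$. Taking $k$ of order $n^{1/p}$ gives $\|U^{n+1}-U^n\|\gtrsim n^{-1/p}$ in both spaces.

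Hence the exponent $1/p$ is optimal in complex $\ell_p$ for every $p>2$. Moreover, complex $\ell_2$, regarded as a real space, is isometric to a closed subspace of real $L_p(0,1)$. For $p>p_*$, Theorem 4.2 shows that $U$ has no $\alpha$-firmly nonexpansive extension from this subspace to $L_p(0,1)$, linear or not, for any $\alpha\in(0,1)$.

## A Proof of Lemma 5.1

The operator with symbol $-a$ is

$$
\mathcal A=\frac1{q-1}\frac{d^2}{dx^2}+\mathcal B,\qquad \mathcal Bf:=\int_1^\infty(2f-S_hf-S_{-h}f)\,\frac{dh}{h^{2+q}} .
$$

Here $\mathcal B$ is convolution with a finite measure. So $\mathcal A$ generates a strongly continuous semigroup on $L_p(\mathbb R)$ and on $L_q(\mathbb R)$, and $K=e^{\mathcal A}$ is the product of $e^{\mathcal B}$ and a Gaussian convolution. This gives the bound on $(I-S_\tau)K$.

Since $K$ is symmetric, it remains to show that $\mathcal A$ is dissipative on $L_q(\mathbb R)$. It suffices to check this on the core of functions $f(x)=Q(x)e^{-x^2}$, where $Q$ is a real polynomial. Let $f\ne0$ be such a function, and write $\varphi:=\varphi_q$ and $\Delta_hf:=f(\cdot+h)-f$. Since $f$ has finitely many zeros, all of finite order, $\varphi(f)$ is absolutely continuous. After integration by parts, the required inequality $\int(\mathcal Af)\varphi(f)\le0$ becomes

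$$
\int_1^\infty\!\!\int_{\mathbb R}\Delta_hf\;\Delta_h(\varphi\circ f)\,dx\,\frac{dh}{h^{2+q}}\le\int_{\mathbb R}|f|^{q-2}|f'|^2\,dx. \tag{16}
$$

For $u<v$, call a bounded component $J$ of $\{u<f<v\}$ a *crossing* if $f$ takes both values $u$ and $v$ at its endpoints. If $[u,v]$ lies between $f(x)$ and $f(x+h)$, then $[x,x+h]$ contains a crossing. Every crossing satisfies $\int_J|f'|\ge v-u$. Hence the set of such $x$ has measure at most

$$
\sum_J(h-|J|)_+\le\int_{\{u<f<v\}}\Big(\frac{h|f'(x)|}{v-u}-1\Big)_+dx .
$$

We combine this with the identity

$$
(z-y)\big(\varphi(z)-\varphi(y)\big)=\iint_{y<u<v<z}\big(\varphi'(u)+\varphi'(v)\big)\,du\,dv\qquad(y<z).
$$

Tonelli's theorem and the substitutions $l=v-u$ and $l=h|f'|t$ give

$$
\begin{aligned}
\int_{\mathbb R}\Delta_hf\;\Delta_h(\varphi\circ f)\,dx
&\le\int_{\mathbb R}\int_0^{h|f'|}\Big(\frac{h|f'|}l-1\Big)\big(\varphi(f+l)-\varphi(f-l)\big)\,dl\,dx\\
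&=\int_{\mathbb R}h|f'|\int_0^1\frac{1-t}t\,\Big(\varphi(f+ht|f'|)-\varphi(f-ht|f'|)\Big)\,dt\,dx .
\end{aligned} \tag{17}
$$

For $s\ne0$ and $b\ge0$, we have $\frac{d}{dh}|s/h\pm b|^q=-qs\,h^{-1-q}\varphi(s\pm hb)$. Therefore

$$
\int_1^\infty\big(\varphi(s+hb)-\varphi(s-hb)\big)\frac{dh}{h^{1+q}}=\frac{|s+b|^q-|s-b|^q}{qs}\le2b\,|s|^{q-2}. \tag{18}
$$

To verify the last inequality, we may take $s=1$ by symmetry and homogeneity. The quotient then vanishes at $b=0$ and has derivative $\varphi(1+b)+\varphi(1-b)$. This is at most $2$, by concavity of $t^{q-1}$ if $b\le1$ and by its subadditivity if $b\ge1$.

Finally, integrate (17) against $h^{-2-q}\,dh$ over $(1,\infty)$, and apply (18) with $s=f(x)$ and $b=t|f'(x)|$. The left side of (16) is then at most

$$
\int_{\mathbb R}|f|^{q-2}|f'|^2\,dx\,\int_0^12(1-t)\,dt ,
$$

which proves (16). ∎

## References

[1] D. Ariza-Ruiz, L. Leuştean and G. López-Acedo. Firmly nonexpansive mappings in classes of geodesic spaces. *Trans. Amer. Math. Soc.* 366, 2014. arXiv:1203.1432.

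[2] J.-B. Baillon and R. E. Bruck. The rate of asymptotic regularity is $O(1/\sqrt n)$. In *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*. Dekker, 1996.

[3] A. Bërdëllima, F. Lauster and D. R. Luke. $\alpha$-Firmly nonexpansive operators on metric spaces. arXiv:2104.11302, 2021.

[4] A. Bërdëllima and G. Steidl. On $\alpha$-firmly nonexpansive operators in $r$-uniformly convex spaces. arXiv:2104.05304, 2021.

[5] M. Bravo and R. Cominetti. Sharp convergence rates for averaged nonexpansive maps. *Israel J. Math.* 227, 2018. arXiv:1606.05300.

[6] R. R. Coifman and G. Weiss. *Transference Methods in Analysis*. American Mathematical Society, 1977.

[7] R. Cominetti, J. A. Soto and J. Vaisman. On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.* 199, 2014.

[8] J. Glück. Spectral and asymptotic properties of contractive semigroups on non-Hilbert spaces. *J. Operator Theory* 76, 2016. arXiv:1410.2502.

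[9] U. Kohlenbach. On the quantitative asymptotic behavior of strongly nonexpansive mappings in Banach and geodesic spaces. *Israel J. Math.* 216, 2016.

[10] M. Langer and V. Maz'ya. On $L^p$-contractivity of semigroups generated by linear partial differential operators. *J. Funct. Anal.* 164, 1999.

[11] H. H. Schaefer. *Banach Lattices and Positive Operators*. Springer, 1974.
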